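\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\b{{\bf b}}
\def\g{{\bf g}}
\def\h{{\bf h}}
\def\u{{\bf u}}
\def\v{{\bf v}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\X{{\bf X}}
\def\RB{{\mathbb R}}
\def\EB{{\mathbb E}}
\def\CM{{\mathcal C}}
\def\eps{\varepsilon}
\def\sgn{\mathrm{sgn}}

\title{Bernstein Penalties and the Lasso: Which Concave Penalties Keep the Donoho--Tanner Threshold?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine which concave penalties recover a fixed sparse vector from as few Gaussian measurements as the $\ell_1$-norm does. The answer is a single inequality for the slope of the normalized penalty $\Phi(\alpha s)/\Phi(\alpha)$. If the inequality fails, the global minimizer needs strictly more measurements than the Donoho--Tanner threshold, at every sparsity level. This happens for SCAD, for the capped-$\ell_1$ function, and for some analytic and strictly concave penalties. If the inequality holds, the Donoho--Tanner number of measurements suffices at all small sparsity levels. Every Bernstein function satisfies it, and in this range we obtain the exact worst-case threshold of the KEP, LOG, LFR, EXP and MCP functions. Finally, we show that no nonlinear concave penalty keeps up with the $\ell_1$-norm at all sparsity levels, and we find the exact level above which one missing measurement already defeats it.
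\end{abstract}

\section{Introduction}

Penalized least squares is a standard way to estimate a sparse regression vector, and the lasso \citep{Tibshirani} is the usual point of reference. Concave penalties were proposed to reduce its bias. They include the $\ell_q$ ($0<q<1$) penalty, SCAD \citep{FanLi}, MCP \citep{MCP} and the capped-$\ell_1$ function \citep{Capped}. Because they lie between the $\ell_1$-norm and the $\ell_0$-norm, one expects their global minimizers to find a sparse vector whenever the lasso does.

\citet{Zhang13} gave this expectation a concrete form for Bernstein functions $\Phi$, a class containing the KEP, LOG, LFR and EXP penalties. Under a regular variation condition, the normalized family $\Phi(\alpha|b|)/\Phi(\alpha)$ runs from $|b|$ to $|b|^\gamma$ as $\alpha$ goes from $0$ to $\infty$, where $\gamma$ is the limit of $\alpha\Phi'(\alpha)/\Phi(\alpha)$. For one predictor, Zhang showed that the threshold of the continuous estimator exceeds that of the lasso and increases with $\alpha$. The conclusion drawn there is that every member of the family is sparser than the $\ell_1$-norm, and that the members are nested to some extent. Here we ask how far this comparison extends to regression with more predictors than observations.

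The answer is known for uniform recovery. If the $\ell_1$-norm recovers \emph{all} $k$-sparse vectors from a given design, then so does every concave penalty \citep{GribonvalNielsen,TranWebster}. However, under a Gaussian design the $\ell_1$-norm recovers a \emph{fixed} vector from considerably fewer observations. The exact number is the Donoho--Tanner threshold \citep{DonohoTanner,Stojnic09,ALMT}, and the uniform comparison says nothing near it.

Several results concern the $\ell_q$ penalty. \citet{Stojnic13} derived sufficient conditions from Gordon's inequality and evaluated them numerically. Replica-symmetric calculations predict recovery as soon as the observations outnumber the nonzero coefficients \citep{Kabashima,Zheng}. In the other direction, \citet{WangXuTang} showed that for nearly square designs $\ell_q$ can fail once two thirds of the coefficients are nonzero, whereas $\ell_1$ need not. In their result the magnitudes of the coefficients are chosen after the design is seen. We know of no earlier criterion that decides whether a given penalty attains the Donoho--Tanner threshold.

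In this paper we give such a criterion, which is necessary and sufficient at small sparsity levels. It requires the slope of $\Phi(\alpha s)/\Phi(\alpha)$ to depart from $1$ gradually. Our lower bound says that a penalty which violates it is strictly worse than the $\ell_1$-norm at \emph{every} sparsity level. The hard vector is deterministic, and no choice of the tuning parameter brings the estimator close to it. Conversely, a penalty which meets the criterion is at least as good as the $\ell_1$-norm at all small sparsity levels, and it is strictly better there exactly when $\sup_\alpha\alpha\Phi'(\alpha)/\Phi(\alpha)<1$. Bernstein functions and MCP meet the criterion, while SCAD and capped-$\ell_1$ do not.

A second lower bound shows that the restriction to small sparsity levels is needed even for Bernstein functions. For each nonlinear concave penalty we compute the exact fraction of nonzero coefficients above which recovery can fail with only one observation missing. This fraction is less than one. In particular, recovery is not monotone in $\alpha$, even under a Gaussian design.

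The paper proceeds as follows. Section~\ref{sec:setup} introduces the criterion and checks it on examples. Section~\ref{sec:sparse} compares concave penalties with the lasso for sparse vectors, and Section~\ref{sec:dense} treats dense vectors. We conclude in Section~\ref{sec:conclusion}. The proofs are in the appendices.

\section{Concave Penalization under a Gaussian Design}
\label{sec:setup}

By a \emph{penalty} we mean a continuous, concave and nondecreasing function $\Phi\not\equiv0$ on $[0,\infty)$ with $\Phi(0)=0$. We write $\Phi'$ for its right derivative and put $P(\b)=\sum_{j=1}^p\Phi(|b_j|)$. Consider the penalized regression problem
\begin{equation}\label{eqn:pls}
\min_{\b}\;\frac12\|\y-\X\b\|_2^2+\lambda P(\b),\qquad\lambda>0,
\end{equation}
and its noiseless version for a true vector $\b^*$,
\begin{equation}\label{eqn:exact}
\min_{\b}\;P(\b)\quad\mbox{subject to}\quad\X\b=\X\b^*.
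\end{equation}
The $n\times p$ matrix $\X$ has independent $N(0,1)$ entries, $n=\lfloor\delta p\rfloor$, and $\b^*$ is deterministic. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $p\to\infty$, uniformly over the vectors $\b^*$ in question. We call $\b^*$ \emph{$\eps$-sparse} if it has at most $\eps p$ nonzero entries, and \emph{recovered} if it is the unique solution of (\ref{eqn:exact}). For $\eps\in(0,1)$ define
\[
\delta_\Phi(\eps)=\inf\big\{\delta\in(0,1]:\mbox{each $\eps$-sparse $\b^*$ is recovered w.h.p.}\big\}.
\]
Adding rows to $\X$ preserves recovery, so every $\delta>\delta_\Phi(\eps)$ in $(0,1]$ belongs to this set. Replacing $\Phi(s)$ by $\Phi(\alpha s)$ amounts to rescaling $\b^*$ and does not change $\delta_\Phi$.

Throughout, $G$ is a standard normal variable. For $\Phi(s)=s$ the threshold is the Donoho--Tanner curve \citep[see][]{ALMT}
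\begin{equation}\label{eqn:dt}
\delta_1(\eps)=\min_{\tau\ge0}\;\Big\{\eps(1+\tau^2)+(1-\eps)\,\EB(|G|-\tau)_+^2\Big\}<1.
\end{equation}

\subsection{Gradual Penalty Functions}

We use the normalization $\Phi_\alpha(u)=\Phi(\alpha u)/\Phi(\alpha)$ of \citet{Zhang13}, and measure how far its slope falls below that of the $\ell_1$-norm:
\[
\Delta_\alpha(u)\triangleq1-\Phi_\alpha'(u)=1-\frac{\alpha\Phi'(\alpha u)}{\Phi(\alpha)}.
\]
This function is nondecreasing in $u$, and it lies in $[0,1]$ for $u\ge1$. We also put
\[
\bar\gamma\triangleq\sup_{\alpha>0}\frac{\alpha\Phi'(\alpha)}{\Phi(\alpha)}=1-\inf_{\alpha>0}\Delta_\alpha(1).
\]
Letting $\alpha\to0$ shows that $\bar\gamma=1$ whenever $\Phi'(0)<\infty$.

\begin{definition}\label{def:gradual}
A penalty $\Phi$ is \emph{gradual with constant $C$} if
\begin{equation}\label{eqn:gradual}
\Delta_\alpha(u+1)\le C\big[\Delta_\alpha(u)+e^{-u^2}\big]\quad\mbox{for all }\alpha>0\mbox{ and }u\ge1.
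\end{equation}
It is \emph{gradual} if this holds for some finite $C$.
\end{definition}

By induction, (\ref{eqn:gradual}) implies that
\begin{equation}\label{eqn:iterate}
\Delta_\alpha(u+i)+e^{-u^2}\le(C+1)^i\big[\Delta_\alpha(u)+e^{-u^2}\big],\qquad i=1,2,\ldots.
\end{equation}

The three terms in (\ref{eqn:gradual}) have a simple meaning. At the threshold $\delta_1$, the null space of $\X$ contains a direction along which the $\ell_1$-norm is flat. Move along it from a vector whose nonzero entries equal $u$. Some entries grow beyond $u+1$, and the penalty saves an amount of order $\Delta_\alpha(u+1)$ on them. Against this it pays at most a multiple of $\Delta_\alpha(u)$ for moving mass off the support, and a Gaussian tail for the entries that change sign.

\subsection{Examples}

A Bernstein function has a completely monotone derivative \citep{SSV}. In particular, its derivative is convex.

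\begin{proposition}\label{pro:examples}
Let $\Phi$ be a penalty.
\begin{enumerate}
\item[(a)] If $\Phi'$ is convex on $(0,\infty)$, then $\Phi$ is gradual with constant $3$. This covers all Bernstein penalties and MCP.
\item[(b)] If $\bar\gamma<1$, then $\Phi$ is gradual with constant $1/(1-\bar\gamma)$.
\item[(c)] If $\Phi$ is linear near the origin but is not linear, then $\Phi$ is not gradual.
\item[(d)] The penalty with $\Phi'(s)=1-e^{-1/s}$ is not gradual.
\item[(e)] Let $\nu\ge2$, and let $\Phi'(s)=1-\exp(-\log^\nu(1/s))$ for $s<1$ and $\Phi'(s)=0$ for $s\ge1$. Then $\Phi$ is gradual if and only if $\nu=2$.
\end{enumerate}
\end{proposition}

The penalty in (d) is analytic and strictly concave on $(0,\infty)$, so these two properties do not suffice. Part (e) shows that the dividing line runs among penalties which agree with $s$ to infinite order at the origin. Table~\ref{tab:exam} lists the common penalties together with the conclusions of the next section.

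\begin{table}[!ht]
\centering
\caption{Common penalties, up to scale, and their thresholds. For SCAD, $a>2$.}\label{tab:exam}
\medskip
\begin{tabular}{lllll}
\hline
 & Derivative $\Phi'(s)$ & Gradual & $\bar\gamma$ & Threshold\\ \hline
KEP & $(1+2s)^{-1/2}$ & yes & $1$ & $\delta_\Phi=\delta_1$ for small $\eps$\\
LOG & $(1+s)^{-1}$ & yes & $1$ & $\delta_\Phi=\delta_1$ for small $\eps$\\
LFR & $4(2+s)^{-2}$ & yes & $1$ & $\delta_\Phi=\delta_1$ for small $\eps$\\
EXP & $e^{-s}$ & yes & $1$ & $\delta_\Phi=\delta_1$ for small $\eps$\\
MCP & $(1-s)_+$ & yes & $1$ & $\delta_\Phi=\delta_1$ for small $\eps$\\
$\ell_q$ & $qs^{q-1}$ & yes & $q$ & $\delta_\Phi<\delta_1$ for small $\eps$\\
SCAD & $\min\{1,(a-s)_+/(a-1)\}$ & no & $1$ & $\delta_\Phi>\delta_1$ for all $\eps$\\
capped-$\ell_1$ & $\mathrm{I}(s<1)$ & no & $1$ & $\delta_\Phi>\delta_1$ for all $\eps$\\ \hline
\end{tabular}
\end{table}

\section{Comparison with the Lasso for Sparse Vectors}
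\label{sec:sparse}

\subsection{The Lower Bound}

Given $\eps$, let $\b^*(a)$ be the vector whose first $\lfloor\eps p\rfloor$ entries equal $a$ and whose other entries are zero. We say that $\b^*(a)$ is \emph{excluded} if there is a constant $d>0$ such that, w.h.p., some $\h\in\ker\X$ satisfies
\[
P(\b^*(a)+\h)\le P(\b^*(a))-dp.
\]
This is stronger than failure of exact recovery. By subadditivity of $\Phi$ and Jensen's inequality,
\begin{equation}\label{eqn:modulus}
|P(\b)-P(\b')|\le p\,\Phi\big(\|\b-\b'\|_2/\sqrt p\big).
\end{equation}
Choose $r>0$ with $2\Phi(r)<d$. Every $\b$ within distance $r\sqrt p$ of $\b^*(a)$ then has $P(\b+\h)<P(\b)$ and $\X(\b+\h)=\X\b$. Hence, w.h.p., \emph{for every response $\y$ and every $\lambda>0$}, each global minimizer $\hat\b$ of (\ref{eqn:pls}) satisfies
\begin{equation}\label{eqn:ball}
\frac1p\|\hat\b-\b^*(a)\|_2^2>r^2.
\end{equation}

\begin{theorem}\label{thm:lower}
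Let $\Phi$ be a penalty and let $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\Phi$ is not gradual, then there are $\delta\in(\delta_1(\eps),1)$ and $a>0$ such that $\b^*(a)$ is excluded.
\item[(b)] If $\bar\gamma=1$, then for every $\delta<\delta_1(\eps)$ there is $a>0$ such that $\b^*(a)$ is excluded.
\end{enumerate}
\end{theorem}

In Part (a) the $\ell_1$-norm recovers the same vector from the same design w.h.p., while the error in (\ref{eqn:ball}) persists however small the noise is.

\subsection{The Converse and the Classification}

At small sparsity levels, the obstruction in Theorem~\ref{thm:lower}-(a) is the only one.

\begin{theorem}\label{thm:upper}
For every $C$ there is $\eps_0(C)>0$ with the following property. Let $\eps\le\eps_0(C)$, let $\delta\in(\delta_1(\eps),1)$, and let $\b^*$ be $\eps$-sparse. Then, w.h.p., $\b^*$ is recovered simultaneously by all penalties that are gradual with constant $C$.
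\end{theorem}

The theorem has no condition on the magnitudes of the coefficients, and it loses no constant factor in $\delta$. Since the statement is simultaneous, the penalty and its parameter $\alpha$ may be chosen from the data. The two bounds lead to the following classification.

\begin{theorem}\label{thm:main}
Every penalty $\Phi$ falls into exactly one of three cases.
\begin{enumerate}
\item[(a)] It is not gradual. Then $\delta_\Phi(\eps)>\delta_1(\eps)$ for all $\eps\in(0,1)$.
\item[(b)] It is gradual with a constant $C$, and $\bar\gamma=1$. Then $\delta_\Phi(\eps)=\delta_1(\eps)$ for all $\eps\le\eps_0(C)$.
\item[(c)] It is gradual with a constant $C$, and $\bar\gamma<1$. Then $\delta_\Phi(\eps)<\delta_1(\eps)$ for all $\eps\le\eps_0(C)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:bernstein}
Let $\Phi$ be a Bernstein penalty with $\Phi'(0)<\infty$, and let $\eps\le\eps_0(3)$.
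\begin{enumerate}
\item[(a)] We have $\delta_\Phi(\eps)=\delta_1(\eps)$.
\item[(b)] Suppose that $\limsup_{\alpha\to\infty}\alpha\Phi'(\alpha)/\Phi(\alpha)<1$. Then for every $a>0$ there is $\delta<\delta_1(\eps)$ at which each $\eps$-sparse vector with nonzero entries of magnitude at least $a$ is recovered w.h.p.
\end{enumerate}
\end{corollary}

\paragraph{Remark 1} Both parts apply to KEP, LOG, LFR and EXP, with any fixed $\alpha$. Thus the univariate comparison of \citet{Zhang13} does extend to Gaussian designs when $\eps$ is small. By Part (a), the gain in Part (b) must vanish as $a\to0$.

\paragraph{Remark 2} The number $\eps_0(3)$ is an absolute constant. Our proof makes it very small, and we have not tried to optimize it. The next section shows that it cannot be replaced by $1$.

\section{Comparison with the Lasso for Dense Vectors}
\label{sec:dense}

We measure how much Gaussian smoothing can lower a penalty by
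\[
M(\Phi)\triangleq\sup_{a,\sigma>0}\frac{\big[\Phi(a)-\EB\Phi(|a+\sigma G|)\big]_+}{\EB\Phi(\sigma|G|)},
\qquad\eps_*(\Phi)\triangleq\frac1{1+M(\Phi)}.
\]

\begin{theorem}\label{thm:dense}
Let $\Phi$ be a penalty that is not linear.
\begin{enumerate}
\item[(a)] We have $2/3\le\eps_*(\Phi)<1$.
\item[(b)] If $\eps>\eps_*(\Phi)$, then some $\b^*(a)$ is excluded even when $n=p-1$. In particular, $\delta_\Phi(\eps)=1>\delta_1(\eps)$.
\item[(c)] If $\eps<\eps_*(\Phi)$, then $\delta_\Phi(\eps)<1$.
\item[(d)] Among Bernstein penalties, $\eps_*$ is smallest for EXP, and $\eps_*(\mathrm{EXP})<0.86$.
\end{enumerate}
\end{theorem}

\paragraph{Remark 3} For the $\ell_q$ penalty, $\eps_*$ is the counterpart for fixed vectors of the value $2/3$ of \citet{WangXuTang}. Since $\eps_*<1$, the replica-symmetric boundary $\delta=\eps$ is not the threshold of the global minimizer for any $q\in(0,1)$.

\paragraph{Remark 4} Recovery is not monotone in $\alpha$. Take the penalty $1-e^{-\alpha s}$, $\eps=0.86$, $\delta=0.99$ and $\b^*=\b^*(2.1)$. The computation in Appendix~\ref{app:dense} shows that $\b^*$ is excluded at $\alpha=1$. On the other hand, $\tau=0.12$ in (\ref{eqn:dt}) gives $\delta_1(0.86)<0.988$, so $\b^*$ is the unique $\ell_1$ solution w.h.p. It is almost surely the unique sparsest solution, because it has fewer than $n$ nonzero entries. By strict concavity, the solutions of (\ref{eqn:exact}) for all $\alpha$ lie in one finite set, namely the vertices of the intersections of the feasible set with the orthants. On this set the normalized penalty tends to the $\ell_1$-norm as $\alpha\to0$ and to the $\ell_0$-norm as $\alpha\to\infty$. So, w.h.p., $\b^*$ is recovered for all sufficiently small and all sufficiently large $\alpha$, but not for $\alpha=1$.

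\section{Conclusion}
\label{sec:conclusion}

In this paper we have compared concave penalties with the lasso at its exact Gaussian threshold. A penalty keeps that threshold at small sparsity levels if and only if it is gradual, and otherwise it loses the threshold at every level. Bernstein functions are gradual with a common constant, which separates them from SCAD and capped-$\ell_1$. For dense vectors every nonlinear penalty loses to the lasso, and EXP is the first Bernstein penalty to break down completely. These results concern global minimizers. We have not determined the largest sparsity level at which a given Bernstein penalty still matches the lasso; it lies between $\eps_0(3)$ and $\eps_*(\Phi)$.

\appendix

\section{Several Results on Gaussian Null Spaces}
\label{app:tools}

Let $\g\sim N({\bf 0},{\bf I}_p)$, and let $\|\cdot\|$ be the Euclidean norm. We use three published results.
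\begin{enumerate}
\item[(F1)] \citep{Gordon} Let $W$ be a nonempty subset of the unit sphere with width $\omega=\EB\sup_{\u\in W}\g^T\u<\sqrt{n-1}$. Then $\ker\X$ meets the closure of $W$ with probability at most $\exp(-(\sqrt{n-1}-\omega)^2/2)$.
\item[(F2)] \citep[Theorem I]{ALMT} Let $\CM\subset\RB^p$ be a closed convex cone with statistical dimension $d(\CM)=\EB(\sup_{\u\in\CM,\|\u\|\le1}\g^T\u)^2$. If $(d(\CM)-n)/\sqrt p\to\infty$, then $\ker\X$ contains a nonzero element of $\CM$ w.h.p.
\item[(F3)] \citep[Sections 4 and 7]{Pollard} Let $f_1(t),\ldots,f_p(t)$ be independent processes with $|f_j(t)|\le F_j$. Suppose that the set of vectors $(f_1(t),\ldots,f_p(t))$ always has pseudodimension at most $V$. Then $\EB\sup_t|\sum_j(f_j(t)-\EB f_j(t))|\le C_V(\sum_j\EB F_j^2)^{1/2}$.
\end{enumerate}

We write $Q(t)=\EB(G-t)_+$. This function is decreasing and convex, $|Q'|\le1$, and $Q(t)\asymp t^{-2}e^{-t^2/2}$ as $t\to\infty$. From $Q(t)=(2\pi)^{-1/2}\int_0^\infty ve^{-(t+v)^2/2}dv$ we get
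\begin{equation}\label{eqn:shift}
Q(t+s)\le e^{-ts-s^2/2}\,Q(t)\quad\mbox{for }s\ge0.
\end{equation}
For $w\in(0,1]$, put
\[
\delta_w=\min_{\tau\ge0}\;\big\{\eps(1+w^2\tau^2)+(1-\eps)\EB(|G|-\tau)_+^2\big\}.
\]
This agrees with (\ref{eqn:dt}) at $w=1$, and $w^2\delta_1\le\delta_w<1$. The minimizer $\tau>0$ is determined by
\begin{equation}\label{eqn:tau}
\eps w^2\tau=2(1-\eps)Q(\tau).
\end{equation}

The first lemma produces a null vector with a prescribed profile, slightly \emph{above} the threshold $\delta_w$. The device of identifying a vector by ruling out all other profiles is familiar from Gaussian comparison arguments for the lasso \citep{TOH}.

\begin{lemma}\label{lem:direction}
Let $w\in(0,1]$, let $\tau$ satisfy (\ref{eqn:tau}), and suppose that for some $a,\sigma>0$
\[
D_\Phi(a,\sigma)\triangleq\eps\,\EB\big[\Phi(|a+\sigma(G-w\tau)|)-\Phi(a)\big]+(1-\eps)\,\EB\Phi\big(\sigma(|G|-\tau)_+\big)<0.
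\]
Then there is $\delta'\in(\delta_w,1)$ such that $\b^*(a)$ is excluded for every $\delta\le\delta'$.
\end{lemma}

\begin{proof}
Write $D=D_\Phi(a,\sigma)$ and $F(\h)=[P(\b^*(a)+\h)-P(\b^*(a))]/p$. Let $S$ be the support of $\b^*(a)$, and consider the convex cone
\[
\CM=\{\h:L(\h)\le0\},\qquad L(\h)=w\sum_{j\in S}h_j+\sum_{j\notin S}|h_j|.
\]
Define $\z$ by $z_j=g_j-w\tau$ on $S$ and $z_j=\sgn(g_j)(|g_j|-\tau)_+$ off $S$. The law of large numbers and (\ref{eqn:tau}) give, in probability,
\[
\|\z\|^2/p\to\delta_w,\qquad\g^T\z/p\to\delta_w,\qquad L(\z)/p\to0,\qquad F(\sigma\z)\to D.
\]
Subtracting $L(\z)_+/(w|S|)$ from the entries in $S$ moves $\z$ into $\CM$ and changes it by $o(\sqrt p)$ in norm. Hence $d(\CM)\ge(\delta_w-o(1))p$.

Let $R=\sqrt{\delta_wp}$, and let $W$ be the set of unit vectors $\u\in\CM$ with $F(\sigma R\u)\ge D/2$. Choose $r\in(0,\sqrt{\delta_w})$ with $\Phi(\sigma r)\le|D|/4$. W.h.p.\ $F(\sigma\z)<3D/4$, and then (\ref{eqn:modulus}) gives $\|R\u-\z\|\ge r\sqrt p$ for all $\u\in W$. Moreover, $(\g-\z)^T\u\le\tau L(\u)\le0$ on $\CM$. Thus, for $\u\in W$,
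\[
\g^T\u\le\z^T\u\le\frac{R^2+\|\z\|^2-r^2p}{2R}.
\]
On the exceptional event we bound $\g^T\u$ by $\|\g\|$. If $W$ is nonempty, its width is therefore at most $R(1-r^2/(2\delta_w))+o(\sqrt p)$.

Take a small $t>0$ and $\delta=\delta'=\delta_w+t$. Let $\X'$ consist of the first $n'=\lfloor(\delta_w-t)p\rfloor$ rows of $\X$. By (F2), w.h.p.\ $\ker\X'$ contains a unit vector $\u\in\CM$, which we select as a function of $\X'$. By (F1), if $t$ is small then w.h.p.\ $\u\notin W$; that is, $F(\sigma R\u)<D/2$.

Given $\X'$, the space $\ker\X$ is a uniformly random subspace of $\ker\X'$ of codimension $n-n'$. Let $\u'$ be the projection of $\u$ on it. Then $\|\u-\u'\|^2$ is a Beta variable that converges in probability to $2t/(1-\delta_w+t)$. For small $t$, (\ref{eqn:modulus}) now gives $F(\sigma R\u')\le D/4$ w.h.p. Deleting rows enlarges the null space, so the conclusion also holds for $\delta<\delta'$.
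\end{proof}

The next two lemmas control all null vectors. Changing the signs of columns of $\X$, we assume from now on that $b_j^*\ge0$. To a nonzero $\h\in\RB^p$ we attach
\begin{equation}\label{eqn:units}
\sigma=\frac{\|\h\|}{\sqrt n},\quad\v=\frac{\h}{\sigma},\quad x_j=\frac{b_j^*}{\sigma},\quad
T_c=\sum_{j=1}^p\big[\min(|x_j+v_j|,c)-\min(x_j,c)\big],
\end{equation}
where $c\in(0,\infty]$. Every penalty is a mixture of capped-$\ell_1$ functions. Specifically, let $\mu_\sigma$ be the measure on $(0,\infty]$ with $\mu_\sigma((u,\infty])=1-\Delta_\sigma(u)$. Then $\Phi_\sigma(s)=\int\min(s,c)\mu_\sigma(dc)$, and so
\begin{equation}\label{eqn:mixture}
\frac{P(\b^*+\h)-P(\b^*)}{\Phi(\sigma)}=\int T_c\,\mu_\sigma(dc).
\end{equation}
Since $\Phi_\sigma(1)=1$, we also have
\begin{equation}\label{eqn:mass}
\int\min(c,1)\,\mu_\sigma(dc)=1,\qquad\int_{(0,u]}\min(c,1)\,\mu_\sigma(dc)=\Delta_\sigma(u)\quad\mbox{for }u\ge1.
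\end{equation}

Following the approach of \citet{Stojnic09,Stojnic13}, we bound Gaussian widths by a separable Lagrangian. For $x\ge0$ and $\beta>0$, define
\begin{align}
f(x,c,\beta;g)&=\max_{v\in\RB}\;\big\{2gv-v^2-2\beta[\min(|x+v|,c)-\min(x,c)]\big\}\label{eqn:f1}\\
&=g^2+2\beta\min(x,c)+\max\big\{(|x+g|-\beta)_+^2-(x+g)^2,\;-2\beta c\big\},\label{eqn:f2}
\end{align}
and put $A(x,c,\beta)=\EB f(x,c,\beta;G)$. The second line comes from maximizing over the two branches of the minimum separately.

\begin{lemma}\label{lem:capped}
Fix $\delta\in(0,1)$ and $\theta,B>0$, and let $\b^*$ be arbitrary. W.h.p., for all nonzero $\h\in\ker\X$, all $c\in(0,\infty]$ and all $\beta\in(0,B]$,
\[
2\beta T_c\ge n-\theta p-\sum_{j=1}^pA(x_j,c,\beta).
\]
\end{lemma}

\begin{proof}
Put
\[
Z=\sup_{\sigma,c,\beta}\;\sum_{j=1}^p\big[f(b_j^*/\sigma,c,\beta;g_j)-A(b_j^*/\sigma,c,\beta)\big].
\]
By (\ref{eqn:f1}), $0\le f\le(|g|+B)^2$. By (\ref{eqn:f2}), the relation $f(b_j^*/\sigma,c,\beta;g_j)>t$ is a Boolean combination of a bounded number of polynomial inequalities of bounded degree in $(1/\sigma,c,\beta)$. The case $c=\infty$ is a second family of the same kind. Such families have pseudodimension bounded by an absolute constant \citep{GoldbergJerrum}. Thus (F3) gives $\EB Z=O(\sqrt p)$ uniformly in $\b^*$.

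Let $W$ be the set of directions $\u=\h/\|\h\|$ of all nonzero $\h\in\RB^p$ that violate the claimed inequality for some $c$ and $\beta$. This set is deterministic. For such an $\h$ we have $\v=\sqrt n\,\u$, and (\ref{eqn:f1}) gives
\[
2\sqrt n\,\g^T\u-n=\sum_j(2g_jv_j-v_j^2)\le\sum_jf(x_j,c,\beta;g_j)+2\beta T_c\le Z+n-\theta p.
\]
So $W$ is empty or has width at most $\sqrt n-(\theta p-\EB Z)/(2\sqrt n)$, and (F1) applies.
\end{proof}

In the next lemma, and in Appendices~\ref{app:upper} and~\ref{app:main}, $k=\lfloor\eps p\rfloor$ and $\tau$ solves (\ref{eqn:tau}) with $w=1$. As $\eps\to0$ we have $\tau\to\infty$ and $\log(1/\eps)=\tau^2/2+O(\log\tau)$.

\begin{lemma}\label{lem:spread}
There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let $\eps$ be sufficiently small, let $\delta>\eps\tau^2$, and let $\b^*$ be $\eps$-sparse. W.h.p., $T_c\ge kc$ for all nonzero $\h\in\ker\X$ and all $c\le c_0\tau$.
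\end{lemma}

\begin{proof}
For large $p$ we have $n\ge\tau^2k\ge6k$ and $\log\binom p{3k}\le3k\log(p/k)\le2n$. We claim that for an absolute constant $t>0$, w.h.p.,
\begin{equation}\label{eqn:rip}
t\sqrt n\le\|\X\u\|\le5\sqrt n\quad\mbox{for all unit vectors $\u$ with at most $3k$ nonzero entries}.
\end{equation}
The norm of an $n\times3k$ Gaussian matrix exceeds $\sqrt n+\sqrt{3k}+3\sqrt n$ with probability at most $e^{-9n/2}$, so a union bound gives the upper estimate. For the lower one, take a $t$-net of size at most $(3/t)^{n/2}$ in the unit sphere of each support. If the upper estimate holds and the lower one fails, some net point has $\|\X\u\|\le6t\sqrt n$. For one point this has probability at most $(6t\sqrt e)^n$. The union bound $[e^2(3/t)^{1/2}\,6t\sqrt e]^n$ tends to zero when $t$ is small. This proves (\ref{eqn:rip}).

Put $c_0=1/(2+10/t)$ and $c=c_0\tau$, and suppose that $\sum_j\min(|v_j|,c)<3kc$. Write $\v=\v'+\v''$, where $\v'$ keeps the entries of magnitude at least $c$. Then $\v'$ has fewer than $3k$ nonzero entries. Also $\|\v''\|_\infty\le c$ and $\|\v''\|_1\le3kc$, so $\v''$ is a convex combination of vectors with $3k$ entries $\pm c$ and all others zero. As $\X\v'=-\X\v''$, (\ref{eqn:rip}) yields
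\[
\tau\sqrt k\le\sqrt n=\|\v\|\le(5/t+1)\,c\sqrt{3k}=\tfrac{\sqrt3}2\,\tau\sqrt k,
\]
which is impossible. Hence $\sum_j\min(|v_j|,c)\ge3kc$ at $c=c_0\tau$. The same holds for smaller $c$, because $\min(s,c)/c$ is nonincreasing in $c$. In $T_c$, the coordinates off the support therefore contribute at least $2kc$, and those on the support contribute at least $-kc$.
\end{proof}

\section{The Proof of Proposition~\ref{pro:examples}}

(a) The function $\Delta_\alpha$ is concave, and $\int_0^1\Delta_\alpha(u)du=1-\Phi_\alpha(1)=0$. By Jensen's inequality, $\Delta_\alpha(1/2)\ge0$. Concavity on $[1/2,u+1]$ then gives
\[
\Delta_\alpha(u)\ge\frac{u-1/2}{u+1/2}\,\Delta_\alpha(u+1)\ge\frac13\,\Delta_\alpha(u+1)\quad\mbox{for }u\ge1.
\]

(b) This follows from $\Delta_\alpha(u+1)\le1$ and $\Delta_\alpha(u)\ge1-\bar\gamma$.

(c) Suppose that $\Phi$ is gradual and equals $s$ on $[0,2s_0]$. For $\alpha\le s_0$ and $u=s_0/\alpha$ we have $\Delta_\alpha(u)=0$. For any $s>0$, (\ref{eqn:iterate}) gives
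\[
1-\Phi'(s)=\Delta_\alpha(s/\alpha)\le(C+1)^{\lceil s/\alpha\rceil}e^{-s_0^2/\alpha^2}.
\]
The right side tends to zero with $\alpha$, so $\Phi$ is linear.

(d) and (e) Write $\Phi'=1-H$ and $\bar H(\alpha)=\alpha^{-1}\int_0^\alpha H(s)ds$. Then $\Delta_\alpha(u)=[H(\alpha u)-\bar H(\alpha)]/[1-\bar H(\alpha)]$, so that
\begin{equation}\label{eqn:H}
H(\alpha u)-H(\alpha)\le\Delta_\alpha(u)\le H(\alpha u)\quad\mbox{for }u\ge1.
\end{equation}
Hence $\Phi$ is not gradual if there are pairs $(\alpha,u)$ with $H(\alpha u)=e^{-u^2}$ along which the ratio $H(\alpha(u+1))/H(\alpha u)$ tends to infinity. In (d), take $\alpha=u^{-3}$. The logarithm of the ratio is $u^2/(u+1)\to\infty$. In (e) with $\nu>2$, take $u=L^{\nu/2}$ and $\alpha u=e^{-L}$, and let $L\to\infty$. The logarithm of the ratio is $L^\nu-(L-\log(1+1/u))^\nu\sim\nu L^{\nu/2-1}\to\infty$.

Now let $\nu=2$. If $u\le2$ or $\alpha u\ge1$, then (\ref{eqn:gradual}) holds with $C=e^4$. Otherwise put $L=-\log(\alpha u)>0$. By (\ref{eqn:H}),
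\[
\Delta_\alpha(u)\ge\big(1-e^{-\log^22}\big)e^{-L^2},\qquad\Delta_\alpha(u+1)\le\exp\big(-(L-1/u)_+^2\big).
\]
The last expression is at most $e^4e^{-L^2}$ if $L\le2u$, and at most $e^{-u^2}$ if $L>2u$. Thus $\Phi$ is gradual. \qed

\section{The Proof of Theorem~\ref{thm:lower}}

Since $D_\Phi(\alpha a,\alpha\sigma)=\Phi(\alpha)D_{\Phi_\alpha}(a,\sigma)$, we may verify the hypothesis of Lemma~\ref{lem:direction} for any $\Phi_\alpha$. Write $\Phi_\alpha(s)=s-R(s)$. The function $R$ is convex, with $R'=\Delta_\alpha$ and $R(1)=0$. Therefore
\begin{equation}\label{eqn:R}
R(s)\ge\Delta_\alpha(1)(s-1)\ge-\Delta_\alpha(1)\quad\mbox{for }s\ge0.
\end{equation}
By (\ref{eqn:tau}), the linear part $s$ contributes to $D_{\Phi_\alpha}(a,\sigma)$ the amount
\begin{equation}\label{eqn:linear}
-\eps\sigma w(1-w)\tau+2\eps\sigma\,Q(a/\sigma-w\tau).
\end{equation}

(a) Take $w=1$, $\sigma=1/2$ and $a=u\ge1$. Then (\ref{eqn:linear}) equals $\eps Q(2u-\tau)$. By convexity, for $s\ge0$,
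\[
R(s)-R(u)\ge\Delta_\alpha(u)(s-u)+\big[\Delta_\alpha(u+1)-\Delta_\alpha(u)\big](s-u-1)_+.
\]
The right side is nondecreasing in $s$. Substituting $s=|u+(G-\tau)/2|\ge u+(G-\tau)/2$, we obtain
\[
\EB R(s)-R(u)\ge-\frac\tau2\,\Delta_\alpha(u)+\frac12\,Q(\tau+2)\big[\Delta_\alpha(u+1)-\Delta_\alpha(u)\big].
\]
For the term off the support we use (\ref{eqn:R}) and $\Delta_\alpha(1)\le\Delta_\alpha(u)$. Finally, $e^{u^2}Q(2u-\tau)$ is bounded on $u\ge1$. Altogether, for a constant $K$ depending only on $\eps$,
\[
D_{\Phi_\alpha}(u,1/2)\le K\big[\Delta_\alpha(u)+e^{-u^2}\big]-\frac\eps2\,Q(\tau+2)\,\Delta_\alpha(u+1).
\]
If $\Phi$ is not gradual, this is negative for some $\alpha$ and $u$. Lemma~\ref{lem:direction} gives the result.

(b) Choose $w<1$ with $w^2\delta_1>\delta$, so that $\delta_w>\delta$. Take $a=1$, and take $\sigma$ so small that (\ref{eqn:linear}) is negative. By (\ref{eqn:R}) and $R(1)=0$, the quantity $D_{\Phi_\alpha}(1,\sigma)$ exceeds (\ref{eqn:linear}) by at most $\Delta_\alpha(1)$. Since $\bar\gamma=1$, it is negative for some $\alpha$. Lemma~\ref{lem:direction} applies again. \qed

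\section{The Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We prove a quantitative statement. Fix a set $S$ of size $k$ that contains the support of $\b^*$. With $c_0$ from Lemma~\ref{lem:spread} and the notation (\ref{eqn:units}), put
\[
\eta=c_0^2/2,\qquad c_*=(1+\eta)\tau/2,\qquad u_j=\max(x_j-1,\,c_*).
\]

\begin{lemma}\label{lem:margin}
There is an absolute constant $c_1>0$, and for each $C$ there is $\eps_0(C)>0$, with the following property. Let $\eps\le\eps_0(C)$, $\zeta\in[0,\eps]$ and $\delta\in(\delta_1(\eps)-\zeta,1)$, and let $\b^*$ be $\eps$-sparse. W.h.p., for all nonzero $\h\in\ker\X$ and all penalties that are gradual with constant $C$,
\[
\frac{P(\b^*+\h)-P(\b^*)}{\Phi(\sigma)}\ge c_1\sum_{j\in S}\big[\Delta_\sigma(u_j)+e^{-u_j^2}\big]-\zeta p.
\]
\end{lemma}

For $\zeta=0$ the right side is positive, which proves Theorem~\ref{thm:upper}.

\begin{proof}
We take $\tau$ large in terms of $C$, and then $p$ large in terms of $\eps$, $\delta$ and $\zeta$. In particular, $c_*\ge c_0\tau\ge1$. Lemma~\ref{lem:spread} applies because $\delta>\delta_1-\eps\ge\eps\tau^2$. We apply Lemma~\ref{lem:capped} with $B=\tau/c_0$ and $\theta=(\delta-\delta_1+\zeta)/2$. We work on the events of these two lemmas, which do not depend on $\Phi$.

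Let $m=\EB(|G|-\tau)_+^2$. Since $k(1+\tau^2)+(p-k)m=\delta_1p+O(1)$, Lemma~\ref{lem:capped} gives, for $\tau\le\beta\le B$,
\begin{equation}\label{eqn:basic}
T_c\ge\sum_{j\in S}\Gamma(x_j)-\zeta p,\qquad
\Gamma(x)=\frac{1+\tau^2-A(x,c,\beta)}{2\beta}-\frac{p-k}k\cdot\frac{A(0,c,\beta)-m}{2\beta}.
\end{equation}
By (\ref{eqn:tau}), $(p-k)/k\le3\tau/(4Q(\tau))$ for large $p$. We will show that for all $c\in(0,\infty]$,
\begin{equation}\label{eqn:claim}
T_c\ge\sum_{j\in S}\psi(u_j,c)-\zeta p\min(c,1),
\end{equation}
where
\[
\psi(u,c)=\left\{\begin{array}{ll}\frac12\min(c,1)&\mbox{if }c\le u,\\[3pt]
Q(u+1)-Q(c-u-1+\tau/2)&\mbox{if }c>u.\end{array}\right.
\]

First, if $c\le c_0\tau$, then (\ref{eqn:claim}) follows from Lemma~\ref{lem:spread}.

Second, let $c_0\tau<c\le c_*$. Choose $\beta=(1+\eta)\tau^2/(2c)$, so that $c\le\tau\le\beta\le B$. By (\ref{eqn:f2}),
\[
A(0,c,\beta)-m\le\EB\big(G^2-(1+\eta)\tau^2\big)_+\le2e^{-(1+\eta)\tau^2/2}.
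\]
After multiplication by $(p-k)/k$ this is at most $1$ when $\tau$ is large. Next, (\ref{eqn:f1}) and subadditivity give
\[
f(x,c,\beta;g)\le\max_{v\ge0}\big\{2|g|v-v^2+2\beta\min(v,c)\big\}\le2\beta c-c^2+2|g|c+g^2.
\]
Here we use $\beta\ge c$ when $v\le c$, and $v^2-c^2\ge(v-c)^2$ when $v\ge c$. As $c^2\ge2\eta\tau^2$, we get $A(x,c,\beta)\le(1-\eta)\tau^2+2\tau+1$. Hence $\Gamma(x)\ge(\eta\tau^2-2\tau-1)/(2B)\ge1$ for large $\tau$, and (\ref{eqn:claim}) holds.

Third, let $c>c_*$, and choose $\beta=\tau$. Because $c\ge\tau/2$, the maximum in (\ref{eqn:f2}) equals its first argument plus $2\tau(|x+g|-c-\tau/2)_+$. Taking expectations, we obtain
\begin{align*}
\frac{A(0,c,\tau)-m}{2\tau}&=2Q(c+\tau/2),\\
\frac{1+\tau^2-A(x,c,\tau)}{2\tau}&=J(x)+(x-c)_+-Q(c-x+\tau/2)-Q(c+x+\tau/2),
\end{align*}
where $J(x)=\tau^{-1}\int_{x-\tau}^{x+\tau}Q(t)dt$. It follows that
\begin{equation}\label{eqn:Gamma}
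\Gamma(x)\ge J(x)+(x-c)_+-Q(c-x+\tau/2)-r(c),\qquad r(c)=\frac{2\tau Q(c+\tau/2)}{Q(\tau)}.
\end{equation}
Since $c+\tau/2\ge\tau+\eta\tau/2$, (\ref{eqn:shift}) gives $r(c)\le2\tau e^{-\eta\tau^2/2}$. Convexity and monotonicity of $Q$ give
\[
J(x)\ge2Q(x)\quad\mbox{and}\quad J(x)\ge Q(x-\tau+1)/\tau.
\]
Write $u=\max(x-1,c_*)$. If $c\le u$, then $x-c\ge1$. The function $d\mapsto d-Q(\tau/2-d)$ is nondecreasing, so $\Gamma(x)\ge1-Q(\tau/2-1)-r(c)\ge1/2$ for large $\tau$.

If $c>u$, we claim that $r(c)\le J(x)/2$ for large $\tau$. For $x\le\tau$ this follows from $J(x)\ge Q(1)/\tau$. For $x>\tau$ we use $c>x-1$ and apply (\ref{eqn:shift}) with $t=x-\tau+1$ and $s=3\tau/2-2$. This gives
\[
\frac{r(c)}{J(x)}\le\frac{2\tau^2e^{-(3\tau/2-2)^2/2}}{Q(\tau)},
\]
which tends to zero as $\tau\to\infty$. The claim follows. Since $x\le u+1$, (\ref{eqn:Gamma}) now yields
\[
\Gamma(x)\ge Q(x)-Q(c-x+\tau/2)\ge\psi(u,c).
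\]
This completes the proof of (\ref{eqn:claim}).

It remains to integrate (\ref{eqn:claim}) against $\mu_\sigma$. Let $u\ge1$. The interval $(u+i-1,u+i]$ has mass at most $\Delta_\sigma(u+i)$, so (\ref{eqn:mass}) gives
\[
\int\psi(u,c)\,\mu_\sigma(dc)\ge\frac12\Delta_\sigma(u)+Q(u+1)\big[1-\Delta_\sigma(u)\big]-\sum_{i\ge1}Q(i-2+\tau/2)\,\Delta_\sigma(u+i).
\]
We have $Q(u+1)\le1/4$ and $\inf_{u\ge1}e^{u^2}Q(u+1)>0$. Thus the first two terms add up to at least $2c_1[\Delta_\sigma(u)+e^{-u^2}]$ for an absolute constant $c_1>0$. By (\ref{eqn:iterate}), the sum is at most
\[
\big[\Delta_\sigma(u)+e^{-u^2}\big]\sum_{i\ge1}(C+1)^i\,Q(i-2+\tau/2).
\]
By dominated convergence the last series is below $c_1$ once $\tau$ is large in terms of $C$. The lemma follows from (\ref{eqn:mixture}) and (\ref{eqn:mass}).
\end{proof}

\section{The Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:bernstein}}
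\label{app:main}

Part (a) of the theorem follows from Theorem~\ref{thm:lower}-(a). Part (b) combines Theorem~\ref{thm:lower}-(b) with Theorem~\ref{thm:upper}.

For the remaining statements, suppose that every bracket $\Delta_\sigma(u_j)+e^{-u_j^2}$ in Lemma~\ref{lem:margin} is at least a constant $d>0$, independent of $\sigma$, $\b^*$ and $p$. Take $\zeta=\eps\min(1,c_1d/2)$. The lower bound of the lemma is then positive for large $p$, so recovery holds w.h.p.\ at $\delta=\delta_1-\zeta/2$. When $\bar\gamma<1$ we can take $d=1-\bar\gamma$, which proves Part (c).

Part (a) of the corollary follows from Proposition~\ref{pro:examples}-(a) and Theorem~\ref{thm:main}-(b). In Part (b), $\Phi$ is a nonlinear Bernstein function and hence strictly concave. So $\Delta_\sigma(1)$ is positive and continuous in $\sigma$, and the hypothesis gives $\inf_{\sigma\ge a/4}\Delta_\sigma(1)>0$. This bounds the brackets when $\sigma\ge a/4$. If $\sigma<a/4$ and $b_j^*\ge a$, then $\sigma u_j\ge b_j^*-\sigma\ge a/2$. Since $\sigma/\Phi(\sigma)$ is nondecreasing, we get $\Delta_\sigma(u_j)\ge\Delta_{a/4}(2)>0$. If $b_j^*=0$, then $e^{-u_j^2}=e^{-c_*^2}$. Thus a suitable $d$ exists. \qed

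\section{The Proof of Theorem~\ref{thm:dense}}
\label{app:dense}

Write $M=M(\Phi)$.

(a) The difference $\Phi(a)-\Phi(|a+\sigma G|)$ is at most $0$ when $G\ge0$, and at most $\Phi(\sigma|G|)$ otherwise. Hence $M\le1/2$.

Since $\Phi$ is not linear, it rises above its chord on some interval $[s_1,s_2]\subset(0,\infty)$. For small $\kappa>0$, the function $\Phi(s)+\kappa s^2$ minus this chord attains its maximum over the interval at an interior point $a$. So, for some $\beta$,
\[
\Phi(s)\le\Phi(a)+\beta(s-a)-\kappa(s-a)^2\quad\mbox{on }[s_1,s_2].
\]
By concavity, the same bound without the last term holds on $[0,\infty)$. As $\sigma\to0$, this gives
\[
\EB\Phi(|a+\sigma G|)-\Phi(a)\le2\beta\sigma Q(a/\sigma)-\kappa\sigma^2(1-o(1)),
\]
which is negative for small $\sigma$. Hence $M>0$.

(b) Since $\eps M>1-\eps$, there are $a$ and $\sigma$ with
\begin{equation}\label{eqn:negative}
\eps\big[\EB\Phi(|a+\sigma G|)-\Phi(a)\big]+(1-\eps)\,\EB\Phi(\sigma|G|)<0.
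\end{equation}
Let $n\le p-1$, and draw a uniform unit vector from $\ker\X$. By rotation invariance it is uniform on the sphere of $\RB^p$. Multiplying it by an independent $\chi_p$ variable gives a standard normal vector $\g\in\ker\X$. By the law of large numbers, $[P(\b^*(a)+\sigma\g)-P(\b^*(a))]/p$ converges in probability to the left side of (\ref{eqn:negative}).

(c) Apply Lemma~\ref{lem:capped} with $\theta=1-\delta$ and $\beta=B=\sqrt{1-\delta}$. Since $s\mapsto\min(|s|,c)$ is $1$-Lipschitz, (\ref{eqn:f1}) gives
\[
f(x,c,\beta;g)\le g^2+\beta^2-2\beta\big[\min(|x+g|,c)-\min(x,c)\big].
\]
Hence, w.h.p., all nonzero $\h\in\ker\X$ and all $c$ satisfy
\begin{equation}\label{eqn:smooth}
\sum_j\min(|x_j+v_j|,c)\ge\sum_j\EB\min(|x_j+G|,c)-2\beta p.
\end{equation}
Put $t=\sqrt\beta$. We claim that the error $2\beta p$ can be replaced by $3tp\min(c,1)$. This is clear for $c\ge t$. For $c<t$, use (\ref{eqn:smooth}) at $t$ and $\Pr(|x_j+G|<t)\le t$ to get
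\[
\frac1c\sum_j\min(|x_j+v_j|,c)\ge\frac1t\sum_j\min(|x_j+v_j|,t)\ge(1-3t)p,
\]
which implies the claim. Integrating against $\mu_\sigma$ and using (\ref{eqn:mass}), we obtain for $\eps$-sparse $\b^*$
\begin{align*}
P(\b^*+\h)-P(\b^*)&\ge\sum_j\big[\EB\Phi(|b_j^*+\sigma G|)-\Phi(b_j^*)\big]-3tp\,\Phi(\sigma)\\
&\ge p\big[1-\eps(1+M)\big]\EB\Phi(\sigma|G|)-3tp\,\Phi(\sigma).
\end{align*}
Here $1-\eps(1+M)>0$ and $\EB\Phi(\sigma|G|)\ge\Pr(|G|\ge1)\Phi(\sigma)$. So the bound is positive for all $\sigma$ when $\delta$ is close enough to $1$.

(d) The inequality $\Phi(a)-\EB\Phi(|a+\sigma G|)\le M(\mathrm{EXP})\,\EB\Phi(\sigma|G|)$ is linear in $\Phi$. It holds for $s$ and for each function $1-e^{-us}$ with $u>0$. By the L\'evy--Khintchine representation \citep{SSV}, every Bernstein penalty is a nonnegative mixture of these functions. Hence $M(\Phi)\le M(\mathrm{EXP})$.

Let $\bar N(t)=\Pr(G>t)$. Completing the square gives
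\[
\EB e^{-|a+\sigma G|}=e^{\sigma^2/2}\big[e^{-a}\bar N(\sigma-a/\sigma)+e^{a}\bar N(\sigma+a/\sigma)\big].
\]
Take $a=2.1$ and $\sigma=1.5$. To six decimals, $\bar N(0.1)=0.460172$, $\bar N(1.5)=0.066807$ and $\bar N(2.9)=0.001866$. For EXP these values give
\[
\Phi(a)-\EB\Phi(|a+\sigma G|)>0.097\quad\mbox{and}\quad\EB\Phi(\sigma|G|)<0.589.
\]
Since $0.86\times0.097>0.14\times0.589$, the inequality (\ref{eqn:negative}) holds at $\eps=0.86$. Thus $\eps_*(\mathrm{EXP})<0.86$. \qed

\end{document}
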